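# The exact price of relative fairness improvement without a model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chzhen and Schreuder call an estimator valid if, with high probability and uniformly over a model, its Wasserstein unfairness is at most $\alpha$ times the unfairness $\mathcal U(f^*)$ of the unknown regression function. We determine what this guarantee costs when no model is assumed, for bounded outcomes and non-atomic features. The answer depends on the least unfairness $\underline{\mathcal U}$ that the regression function could have if additional features were observed. At each distribution with $\alpha\underline{\mathcal U}>0$, the optimal limiting risk is $(\sqrt{\mathcal U(f^*)}-\sqrt{\alpha\underline{\mathcal U}})^2$. When $\alpha\underline{\mathcal U}=0$, validity forces a constant prediction. The lower bound holds at every sample size, and one post-processing method attains it asymptotically at every distribution. Under non-degenerate noise and connected supports, $\underline{\mathcal U}=\mathcal U(f^*)$ if and only if the group-wise laws of $f^*$ are translates of one another. For two groups and binary outcomes we give $\underline{\mathcal U}$ in closed form.

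*Keywords:* algorithmic fairness, Demographic Parity, distribution-free inference, convex order, optimal transport.

## 1. Introduction

Any relaxation of Demographic Parity needs a tolerance, and an absolute tolerance is hard to interpret. Chzhen and Schreuder (2022) proposed a relative one: a prediction should keep at most a fraction $\alpha$ of the unfairness of the regression function. They computed the resulting risk-fairness trade-off at the population level. In a linear model where the groups differ by a shift, they also built an estimator that meets the requirement with high probability and approaches this trade-off.

The right-hand side of a relative constraint is unknown. Suppose that our predictions are more dispersed in one group than in another. The regression function may have the same disparity. It may also be equally dispersed in both groups, with part of its variation undetected in one of them. A model can exclude the second explanation. In this work we ask how much relative improvement can be guaranteed without a model, and at what risk.

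***Notation.*** We write $[K]=\{1,\dots,K\}$ and $a_+=\max(a,0)$. For a law $\rho$ on $\mathbb R$, $F_\rho$ and $F_\rho^{-1}$ are its distribution and quantile functions. The Wasserstein-$q$ distance is $\mathsf W_q$. We fix $K\ge2$ and positive weights $w_1,\dots,w_K$ with sum one and minimum $w_{\min}$. For $y\in\mathbb R^K$, $\mathrm{Var}_w(y)$ is the variance of its coordinates under these weights.

## 2. Problem statement and contributions

For $s\in[K]$, let $P_s$ be the law of $(X,Y)\in\mathbb R^p\times[0,1]$ in group $s$, with expectation $\mathbb E_s$ and feature marginal $\mu_s$. Let $\mathcal P$ be the set of all $P=(P_1,\dots,P_K)$ with non-atomic $\mu_s$, and let $\mathcal P_{\rm bin}$ be its subset with $Y\in\{0,1\}$. We observe $n$ independent pairs $(X_i^s,Y_i^s)$ from each group.

The regression function is $f^*(x,s)=\mathbb E_s[Y\mid X=x]$. Its law in group $s$ is $\nu_s^*$, with quantile function $Q_s$ and mean $m_s$. We set $\bar m=\sum_sw_sm_s$.

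### 2.1. Relative improvement without a model

A prediction is a measurable map $f:\mathbb R^p\times[K]\to[0,1]$. Put $\|f\|_q^q=\sum_sw_s\mathbb E_s|f(X,s)|^q$ and $\mathsf V(\rho_1,\dots,\rho_K)=\min_\nu\sum_sw_s\mathsf W_2^2(\rho_s,\nu)$. The risk and the unfairness of $f$ are
$$
\mathcal R(f)=\|f-f^*\|_2^2,\qquad \mathcal U(f)=\mathsf V\big(f(\cdot,1)\#\mu_1,\dots,f(\cdot,K)\#\mu_K\big).
$$
Restricting the range is harmless, since clipping to $[0,1]$ increases neither quantity.

A possibly randomized estimator $\hat f$ is **$(\alpha,t)$-valid** on a class $\mathcal P_0$, for $\alpha,t\in[0,1]$, if
$$
\mathbf P_P\big(\mathcal U(\hat f)\le\alpha\,\mathcal U(f^*)\big)\ge1-t\qquad\text{for all }P\in\mathcal P_0 .
$$
These definitions are those of Chzhen and Schreuder. Their oracle, which knows $P$, meets the constraint with risk $(1-\sqrt\alpha)^2\mathcal U(f^*)$. We require validity on all of $\mathcal P$, or all of $\mathcal P_{\rm bin}$, and we evaluate the risk at each individual $P$.

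### 2.2. Contributions

***The exact trade-off.*** Section 4 introduces the *certifiable unfairness* $\underline{\mathcal U}=\underline{\mathcal U}(P)\le\mathcal U(f^*)$. Define
$$
r_\alpha(P)=\begin{cases}\big(\sqrt{\mathcal U(f^*)}-\sqrt{\alpha\,\underline{\mathcal U}}\big)^2&\text{if }\alpha\,\underline{\mathcal U}>0,\\[2pt] \|f^*-\bar m\|_2^2&\text{if }\alpha\,\underline{\mathcal U}=0.\end{cases}
$$
For every $P$ and every $n$, every valid estimator has risk at least $r_\alpha(P)$ with probability at least $1-t$ (Theorem 5.1). Conversely, there is a valid estimator whose risk converges to $r_\alpha(P)$ at every $P$ (Theorem 7.1 and Corollary 7.2).

***When the oracle can be matched.*** The unfairness $\mathcal U(f^*)$ is the variance of the group means plus a term measuring differences in shape. The first part can always be certified. Noise reduces the second part at least as much as a soft-thresholding does (Theorem 4.2). Under mild conditions, the oracle risk is therefore attainable exactly when the groups differ by a non-trivial shift (Corollary 5.2). This is the structure that Chzhen and Schreuder chose as their example.

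***Binary outcomes.*** For two groups, $\underline{\mathcal U}$ is given by a water-filling formula (Theorem 6.2). In a simple example, halving the unfairness costs 51% of the oracle price of exact parity, while the oracle pays 8.6%.

## 3. Prior and related works

### 3.1. Fair regression

The link between Demographic Parity and Wasserstein barycenters is due to Le Gouic et al. (2020) and Chzhen et al. (2020). The closest work is Chzhen and Schreuder (2022). Their generic lower bound is the maximum of the oracle risk and the unconstrained minimax rate. Their model-free post-processing comes with a parity guarantee averaged over the data, and it is not claimed to be valid in the above sense.

Fukuchi and Sakuma (2023) and Fukuchi (2025) obtain minimax rates for estimating the exactly fair predictor. Wang et al. (2026) treat absolute Wasserstein tolerances. Generali Lince et al. (2026) tune an interpolation parameter to meet a prescribed absolute budget of counterfactual unfairness. In these problems the admissible level of unfairness is known.

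Sharma et al. (2026) estimate the optimal trade-off in classification from soft labels, that is, from observed values of $f^*$. Than (2026) shows a conflict between distribution-free consistency and a different relative criterion, a ratio of group-wise costs. To our knowledge, the optimal risk of model-free valid estimators has not been studied.

### 3.2. Distribution-free inference and refinements

The principle that a lower confidence bound can only reach a lower envelope of its target goes back to Donoho (1988). The device of hiding random variation of $f^*$ in many small cells, which we use for Theorem 5.1(i), is taken from Barber (2020); see also Lee and Barber (2021). Those two works concern confidence intervals for the value $f^*(X)$.

Refinements of calibrated predictors were brought to fairness by Garg et al. (2019). Their predictors are at most as informative as $f^*$, while ours are at least as informative. The idea that unequal information can explain unequal distributions is classical in the economics of statistical discrimination; see Deb and Renou (2022). For binary outcomes, the definition of $\underline{\mathcal U}$ is related to Wasserstein projection in the convex order (Alfonsi et al., 2020), with the difference that all $K$ measures move.

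## 4. Certifiable unfairness

**Definition 4.1.** A *refinement* of a pair $(X,Y)$ is a random variable $M$, possibly defined on an extended probability space, such that $\mathbb E[Y\mid X,M]=M$. Let $\mathcal M(P_s)$ be the set of laws of refinements of $(X,Y)\sim P_s$. The *certifiable unfairness* of $P$ is
$$
\underline{\mathcal U}(P)=\inf\big\{\mathsf V(\rho_1,\dots,\rho_K):\ \rho_s\in\mathcal M(P_s)\text{ for all }s\big\}.
$$

Refinements are exactly the variables $\mathbb E[Y\mid X,Z]$, where $Z$ is an additional feature. In group $s$ they all have mean $m_s$, and $f^*(X,s)$ is one of them. By (A.1) in Appendix A and Jensen's inequality,
$$
\mathcal B:=\mathrm{Var}_w(m_1,\dots,m_K)\ \le\ \underline{\mathcal U}\ \le\ \mathcal U(f^*).
$$
Without noise the second inequality is an equality. We measure the noise by the least mean absolute deviation about the conditional median,
$$
\tau=\min_{s}\ \operatorname*{ess\,inf}_{x\sim\mu_s}\ \min_{c\in\mathbb R}\ \mathbb E_s\big[|Y-c|\ \big|\ X=x\big].
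$$

**Theorem 4.2 (Soft-thresholding).** *Assume that $\tau>0$. Let $N\ge1$ be an integer such that $|Q_s(u)-Q_s(v)|\le\tau/4$ for all $s$ and all $u,v\in(0,1)$ with $|u-v|\le2/N$. Then*
$$
\sqrt{\underline{\mathcal U}-\mathcal B}\ \le\ \Big(\sqrt{\mathcal U(f^*)-\mathcal B}-\frac{\sqrt{w_{\min}}\,\tau}{6N}\Big)_+ .
$$

In particular, differences in shape below the threshold cannot be certified at all.

**Corollary 4.3 (Rigidity).** *Assume that $\tau>0$ and that the support of each $\nu_s^*$ is an interval. Then $\underline{\mathcal U}=\mathcal U(f^*)$ if and only if $\nu_1^*,\dots,\nu_K^*$ are translates of one another.*

*Proof.* Each $Q_s$ is continuous, monotone and bounded, so a suitable $N$ exists. By Theorem 4.2, equality holds if and only if $\mathcal U(f^*)=\mathcal B$. By (A.1), this means that $Q_s-m_s$ does not depend on $s$. ∎

**Remark 4.4.** Suppose that each $\nu_s^*$ is supported on an interval and has density at least $\lambda$ there. Then $N=\lceil8/(\lambda\tau)\rceil$ is admissible, and the threshold is at least $\sqrt{w_{\min}}\min(\tau,\lambda\tau^2)/54$.

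The order $\tau^2$ cannot be improved. Take two groups with equal weights and $Y=f^*\pm\tau$, with an independent fair sign and $\tau\le1/4$. Let $\nu_1^*,\nu_2^*$ be uniform on $[3/8,5/8]$ and $[1/4,3/4]$, with standard deviations $v$ and $2v$, so that $\sqrt{\mathcal U(f^*)}=v/2$. A refinement has standard deviation at most $\sqrt{v^2+\tau^2}$ in the first group and at least $2v$ in the second. Since $\mathsf W_2$ dominates the difference of standard deviations, $\sqrt{\underline{\mathcal U}}\ge\sqrt{\mathcal U(f^*)}-\tau^2/(4v)$.

### 4.1. A spreading lemma

The proof of Theorem 4.2 rests on the fact that every small martingale step can be hidden in the noise.

**Lemma 4.5.** *Assume that $\tau>0$. Let $X\sim\mu_s$, and let $M$ satisfy $\mathbb E[M\mid X]=f^*(X,s)$ and $|M-f^*(X,s)|\le\tau$ almost surely. Then the law of $M$ belongs to $\mathcal M(P_s)$.*

*Proof.* Let $q_x$ be the quantile function of $Y$ given $X=x$. Let $k_x^-$ and $k_x^+$ be the images under $q_x$ of the uniform laws on $(0,\frac12)$ and $(\frac12,1)$. Their average is the law of $Y$ given $X=x$. The mean of $k_x^\pm$ is $f^*(x,s)\pm\tau(x)$, where
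$$
\tau(x)=\int_{1/2}^1q_x-\int_0^{1/2}q_x=\int_0^1|q_x-q_x(\tfrac12)|\ \ge\ \tau\quad\text{for }\mu_s\text{-a.e. }x.
$$
Given $(X,M)$, draw $Y$ from $k_X^+$ with probability $\frac12+\frac{M-f^*(X,s)}{2\tau(X)}$, and from $k_X^-$ otherwise. Then $\mathbb E[Y\mid X,M]=M$. Given $X$ alone, this probability averages to $\frac12$, so $(X,Y)\sim P_s$. ∎

*Proof of Theorem 4.2.* Define
$$
D_s=Q_s-m_s-\sum_{s'}w_{s'}(Q_{s'}-m_{s'}),\qquad A^2=\sum_sw_s\int_0^1D_s^2=\mathcal U(f^*)-\mathcal B .
$$
We may assume $A>0$. Put $\theta=\min\{1,\sqrt{w_{\min}}\,\tau/(6NA)\}$. It suffices to find refinements with $\mathsf V\le\mathcal B+(1-\theta)^2A^2$. We build them by two martingale steps.

*First step.* The function $G_s(u)=\int_0^uD_s$ vanishes at $0$ and $1$. Hence $|G_s|\le\frac12\int_0^1|D_s|\le A/(2\sqrt{w_{\min}})$, and the numbers
$$
a_{s,j}=\theta N\Big(G_s\big(\tfrac{j-1}N\big)+G_s\big(\tfrac jN\big)\Big),\qquad j\in[N],
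$$
satisfy $|a_{s,j}|\le\tau/6$. Let $U$ be uniform on $(0,1)$. When $U\in(\frac{j-1}N,\frac jN]$, use an independent fair coin to set
$$
(I,\zeta_s)=\big(j,\ Q_s(U)+a_{s,j}\big)\qquad\text{or}\qquad(I,\zeta_s)=\big(j-1,\ Q_s(U)-a_{s,j}\big).
$$
Then $\mathbb E[\zeta_s\mid U]=Q_s(U)$. Given $I=j$, the variable $U$ is uniform on $(\frac{j-1}N,\frac{j+1}N)\cap(0,1)$. For $0<j<N$,
$$
\mathbb E[\zeta_s-Q_s(U)\mid I=j]=\frac{a_{s,j}-a_{s,j+1}}2=-\frac{\theta N}2\int_{(j-1)/N}^{(j+1)/N}D_s=-\theta\,\mathbb E[D_s(U)\mid I=j].
$$
For $j=0$ and $j=N$ the left-hand side equals $-a_{s,1}$ and $a_{s,N}$ respectively. It again equals $-\theta\,\mathbb E[D_s(U)\mid I=j]$, because $G_s(0)=G_s(1)=0$. Therefore
$$
c_s(I):=\mathbb E[\zeta_s\mid I]=\mathbb E[Q_s(U)-\theta D_s(U)\mid I].
$$
The choice of $N$ and the bound on $a_{s,j}$ give $|c_s(I)-Q_s(U)|\le\tau/4+\tau/6=5\tau/12$. Consequently $|\zeta_s-c_s(I)|\le h:=7\tau/12$.

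*Second step.* Draw a sign $\sigma_s\in\{-1,1\}$ with $\mathbb E[\sigma_s\mid U,I]=(\zeta_s-c_s(I))/h$, and set $M_s=c_s(I)+h\sigma_s$. Then $\mathbb E[M_s\mid U]=Q_s(U)$ and $|M_s-Q_s(U)|\le\tau$. Attach $M_s$ to $X\sim\mu_s$ through its conditional law given $Q_s(U)=f^*(X,s)$. By Lemma 4.5, the law $\rho_s$ of $M_s$ lies in $\mathcal M(P_s)$.

Since $\mathbb E[\sigma_s\mid I]=0$, the sign $\sigma_s$ is fair and independent of $I$. Thus the variables $c_s(I)+h\sigma$, with one independent fair sign $\sigma$ common to all groups, form a coupling of $\rho_1,\dots,\rho_K$. By (A.1), Jensen's inequality and $\mathbb E D_s(U)=0$,
$$
\mathsf V(\rho)\le\sum_sw_s\,\mathbb E\Big(m_s-\bar m+(1-\theta)\,\mathbb E[D_s(U)\mid I]\Big)^2\le\mathcal B+(1-\theta)^2A^2 .\qquad∎
$$

## 5. Lower bound at every distribution

The next result justifies the name of $\underline{\mathcal U}$. An estimator that promises improvement relative to $\mathcal U(f^*)$ everywhere must deliver improvement relative to $\underline{\mathcal U}$ everywhere.

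**Theorem 5.1.** *Let $\mathcal P_0$ be $\mathcal P$ or $\mathcal P_{\rm bin}$, let $n\ge1$, and let $\hat f$ be $(\alpha,t)$-valid on $\mathcal P_0$. For every $P\in\mathcal P_0$:*

*(i) $\mathbf P_P\big(\mathcal U(\hat f)\le\alpha\,\underline{\mathcal U}\big)\ge1-t$;*

*(ii) if $\alpha\,\underline{\mathcal U}=0$, then with probability at least $1-t$ the prediction $\hat f$ is almost everywhere equal to one constant, common to all groups;*

*(iii) $\mathbf P_P\big(\mathcal R(\hat f)\ge r_\alpha(P)\big)\ge1-t$.*

The proof is in Appendix B. Part (i) only uses laws with the same feature marginals as $P$, so unlimited unlabeled data would not remove the obstruction. Part (ii) uses the fact that these marginals are unknown.

**Corollary 5.2.** *Let $\alpha\in(0,1]$. Let $P\in\mathcal P$ have $\tau>0$, and let the support of each $\nu_s^*$ be an interval of positive length. Then $r_\alpha(P)=(1-\sqrt\alpha)^2\mathcal U(f^*)$ if and only if the $\nu_s^*$ are translates of one another and are not all equal.*

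*Otherwise, consider any sequence of estimators whose risk under $P$ converges in probability to $(1-\sqrt\alpha)^2\mathcal U(f^*)$. Its worst-case probability over $\mathcal P$ of violating the constraint tends to one.*

*Proof.* If $\underline{\mathcal U}>0$, the first claim is Corollary 4.3. If $\underline{\mathcal U}=0$, the means coincide, so the condition on translates fails. In this case $r_\alpha(P)=\|f^*-\bar m\|_2^2$ is positive, and it is at least $\mathcal U(f^*)$ by (A.2). It therefore exceeds the oracle risk.

For the second claim, let $t_n$ be the worst-case probability. The estimator $\hat f_n$ is $(\alpha,t_n)$-valid, so $1-t_n\le\mathbf P_P(\mathcal R(\hat f_n)\ge r_\alpha(P))\to0$. ∎

## 6. Application to binary outcomes

For binary outcomes, $\underline{\mathcal U}$ depends only on $\nu_1^*,\dots,\nu_K^*$. We write $\preceq$ for the convex order.

**Lemma 6.1.** *If $P\in\mathcal P_{\rm bin}$, then $\mathcal M(P_s)$ is the set of laws $\rho$ on $[0,1]$ with $\nu_s^*\preceq\rho$.*

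*Proof.* A refinement satisfies $\mathbb E[M\mid X]=f^*(X,s)$, which gives one inclusion. Conversely, Strassen's theorem provides $M\sim\rho$ with $\mathbb E[M\mid X]=f^*(X,s)$. Given $(X,M)$, draw $Y$ from the Bernoulli law with mean $M$. ∎

**Theorem 6.2.** *Let $P\in\mathcal P_{\rm bin}$.*

*(i) We have $\underline{\mathcal U}=\mathcal B$ if and only if, almost surely in every group $s$,*
$$
-\min_{s'}m_{s'}\ \le\ f^*(X,s)-m_s\ \le\ 1-\max_{s'}m_{s'} .
$$

*(ii) Let $K=2$ and $m_1\ge m_2$. Then*
$$
\underline{\mathcal U}=w_1w_2\int_0^1\min\{Q_1(u),\,1-Q_2(u),\,\ell\}^2\,du,
$$
*where $\ell\in[0,1]$ is the smallest solution of $\int_0^1\min\{Q_1,1-Q_2,\ell\}=m_1-m_2$.*

The proof is in Appendix C. For comparison, $\mathcal U(f^*)=w_1w_2\int_0^1(Q_1-Q_2)^2$. The least favourable refinement spreads the gap between base rates over the ranks as evenly as the range $[0,1]$ allows.

If the base rates are equal, the condition in (i) always holds and $\underline{\mathcal U}=0$. Validity then forces a constant prediction, even for $\alpha=1$ and however large $\mathcal U(f^*)$ is.

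***Example.*** Let $\nu_1^*$ and $\nu_2^*$ be uniform on $[0,1]$ and $[0.3,0.5]$. Then $\ell=1-\sqrt{0.8}$ and
$$
\frac{\underline{\mathcal U}}{\mathcal U(f^*)}=\frac{\ell^2-2\ell^3/3}{19/300}\approx0.164 .
$$
The optimal risks, as fractions of $\mathcal U(f^*)$, are as follows.

| | Oracle | Valid without a model |
|---|---|---|
| $\alpha=1/2$ | 8.6% | 51.0% |
| $\alpha=1$ | 0% | 35.5% |

## 7. A valid post-processing method

Fix $t\in(0,1)$ and a base prediction $f$, for instance one trained on independent data. Put $\varepsilon=\sqrt{\log(8K/t)/(2n)}$, and let $\hat m_s$ be the average label in group $s$.

### 7.1. The algorithm

***Lower confidence bound.*** Definition 4.1 makes sense for features in any standard Borel space. Fix a measurable map $\pi:\mathbb R^p\times[K]\to[J]$, and let $\hat P_s^\pi$ be the empirical law of the pairs $(\pi(X_i^s,s),Y_i^s)$. Set
$$
\hat L=\underline{\mathcal U}(\hat P^\pi)-4\sqrt{J/n}-6\varepsilon .\tag{G}
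$$
For binary outcomes no partition is needed. Let $\widehat{\mathcal M}_s$ be the set of laws $\rho$ on $[0,1]$ that have mean at most $\hat m_s+\varepsilon$ and satisfy
$$
\int(y-c)_+\,d\rho(y)\ \ge\ \frac1n\sum_{i=1}^n(Y_i^s-c)\,\mathbb 1\{f(X_i^s,s)>c\}-\varepsilon\qquad\text{for all }c\in[0,1].
$$
This set contains the Bernoulli law with mean $\hat m_s$. Set
$$
\hat L=\inf\{\mathsf V(\rho):\ \rho_s\in\widehat{\mathcal M}_s\text{ for all }s\}.\tag{B}
$$

***Estimator construction.*** We use the interpolation of Chzhen and Schreuder between $f$ and its barycentric repair, and break ties deterministically. In group $s$, order the points $x$ by the lexicographic order of $(f(x,s),x)\in\mathbb R^{p+1}$. Let $\hat R_s(x)$ be the fraction of the $X_i^s$ that precede or equal $x$. Let $\hat Q_s$ be the empirical quantile function of the $f(X_i^s,s)$, with $\hat Q_s(0)=0$. Define
$$
\hat g(x,s)=\sum_{s'}w_{s'}\hat Q_{s'}\big(\hat R_s(x)\big),\qquad\hat{\mathsf V}=\int_0^1\mathrm{Var}_w\big(\hat Q_1(u),\dots,\hat Q_K(u)\big)\,du .
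$$
If $\alpha\hat L<10\varepsilon$, output the constant $\hat f=\sum_sw_s\hat m_s$. Otherwise output
$$
\hat f=\hat\theta f+(1-\hat\theta)\hat g,\qquad\hat\theta=\max\{\theta\in[0,1]:\ \theta^2\hat{\mathsf V}+10\varepsilon\le\alpha\hat L\}.
$$

### 7.2. Guarantees

Let $\mathrm{err}(\pi)=\sum_sw_s\,\mathbb E_s\mathsf W_1\big(\mathrm{Law}(Y\mid X),\mathrm{Law}(Y\mid\pi(X,s))\big)$, and set
$$
\Gamma=\begin{cases}2\,\mathrm{err}(\pi)+8\sqrt{J/n}+12\varepsilon&\text{for (G)},\\ 6\|f-f^*\|_1+12\varepsilon&\text{for (B)}.\end{cases}
$$

**Theorem 7.1 (Fairness and risk guarantees).** *Let $P\in\mathcal P$ for (G), or $P\in\mathcal P_{\rm bin}$ for (B). For any $n$, $f$ and $\pi$, with probability at least $1-t$, the following hold for all $\alpha\in[0,1]$.*

*(i) $\mathcal U(\hat f)\le\alpha\,\underline{\mathcal U}\le\alpha\,\mathcal U(f^*)$.*

*(ii) If $\alpha\,\underline{\mathcal U}\ge\Gamma+12\varepsilon$, then*
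$$
\mathcal R(\hat f)\le r_\alpha(P)+4\|f-f^*\|_2+\frac{2\Gamma+32\varepsilon}{\sqrt{\alpha\,\underline{\mathcal U}}}.
$$

*(iii) If $\alpha\,\underline{\mathcal U}=0$, then $\mathcal R(\hat f)\le r_\alpha(P)+\varepsilon^2$.*

The proof is in Appendix D. Validity does not depend on the quality of $f$ or $\pi$. For binary outcomes with $P$, $\alpha$ and $t$ fixed, the gap to the lower bound is $O(\|f-f^*\|_2+n^{-1/2})$.

**Corollary 7.2 (Attainment).** *For every $\alpha\in[0,1]$ and $t\in(0,1)$ there are estimators $\hat f_n$, each $(\alpha,t)$-valid on $\mathcal P$, such that $\mathcal R(\hat f_n)\to r_\alpha(P)$ in probability for every $P\in\mathcal P$.*

*Proof.* By Stone (1977), there is a regression estimator that is $L^2$-consistent for every law with $\mathbb EY^2<\infty$. Train it in each group on half of the data, and clip it to obtain $f$. On the other half, apply (G) with confidence parameter $\min(t,1/n)$.

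Use nested finite partitions $\pi_n$ that generate the Borel sets, refined slowly enough that $J_n/n\to0$. By martingale convergence and dominated convergence,
$$
\mathrm{err}(\pi_n)=\sum_sw_s\int_0^1\mathbb E_s\big|P_s(Y\le y\mid X)-P_s(Y\le y\mid\pi_n(X,s))\big|\,dy\to0 .
$$
Theorem 7.1 bounds the risk from above and Theorem 5.1 bounds it from below, both with probability tending to one. ∎

## 8. Conclusion

Without a model, the trade-off curve of Chzhen and Schreuder is replaced by $r_\alpha(P)$. As long as $\alpha\,\underline{\mathcal U}>0$, this amounts to replacing $\alpha$ by $\alpha\,\underline{\mathcal U}/\mathcal U(f^*)$. The loss does not vanish with the sample size. Under the conditions of Corollary 5.2, it is zero exactly when the groups differ by a non-trivial shift.

Our results need bounded outcomes and non-atomic features. We do not claim that the remainder terms in Theorem 7.1 are optimal, and we have not studied the numerical computation of $\hat L$.

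## Appendix A. Reminder

All laws in this appendix are on $[0,1]$.

***Wasserstein distances.*** We have $\mathsf W_q(\rho,\rho')=\|F_\rho^{-1}-F_{\rho'}^{-1}\|_{L^q(0,1)}$ and $\mathsf W_1(\rho,\rho')=\int_0^1|F_\rho-F_{\rho'}|$. Also, $\mathrm{Var}_w(y)=\frac12\sum_{s,s'}w_sw_{s'}(y_s-y_{s'})^2$, and the quantile coupling is optimal for all pairs at once. Hence
$$
\mathsf V(\rho)=\int_0^1\mathrm{Var}_w\big(F_{\rho_1}^{-1}(u),\dots,F_{\rho_K}^{-1}(u)\big)\,du\ \le\ \mathbb E\,\mathrm{Var}_w(M_1,\dots,M_K)\tag{A.1}
$$
for every coupling with $M_s\sim\rho_s$. The function $\sqrt{\mathrm{Var}_w}$ is a seminorm dominated by the weighted Euclidean norm. Moreover, $|\mathrm{Var}_w(y)-\mathrm{Var}_w(y')|\le2\sum_sw_s|y_s-y_s'|$ on $[0,1]^K$. Therefore
$$
\big|\sqrt{\mathcal U(f)}-\sqrt{\mathcal U(g)}\big|\le\|f-g\|_2,\tag{A.2}
$$
$$
|\mathsf V(\rho)-\mathsf V(\rho')|\le2\sum_sw_s\mathsf W_1(\rho_s,\rho_s').\tag{A.3}
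$$

***Convex order.*** Put
$$
H_\rho(u)=\int_{1-u}^1F_\rho^{-1}=\min_{c\in[0,1]}\Big\{cu+\int(y-c)_+\,d\rho(y)\Big\}.\tag{A.4}
$$
Then $\nu\preceq\rho$ if and only if $H_\nu\le H_\rho$ with equality at $u=1$ (Shaked and Shanthikumar, 2007, Section 3.A). By Strassen (1965), this is also equivalent to the existence of $M_0\sim\nu$ and $M_1\sim\rho$ with $\mathbb E[M_1\mid M_0]=M_0$.

***Tail inequalities.*** The empirical distribution function of $n$ i.i.d. real variables is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2n\varepsilon^2}$ (the DKW inequality; Massart, 1990). A function of $n$ independent variables with bounded differences $b/n$ exceeds its mean by $b\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$ (McDiarmid's inequality).

## Appendix B. Proof of Theorem 5.1

**Part (i).** Fix refinements $M_s$ with laws $\rho_s\in\mathcal M(P_s)$. Using conditional quantiles, write $M_s=g_s(X,Z)$ with $Z$ uniform on $[0,1]$ and independent of $X$. Let $k_s(x,z,\cdot)$ be the conditional law of $Y$ given $(X,M_s)=(x,g_s(x,z))$, chosen on $\{0,1\}$ in the binary case. After changing $g_s$ on a null set, the mean of $k_s(x,z,\cdot)$ is $g_s(x,z)$ everywhere.

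Since $\mu_s$ is non-atomic, we can split $\mathbb R^p$ into $J$ Borel cells of $\mu_s$-mass $1/J$. Let $j_s(x)$ be the cell of $x$. For $z\in[0,1]^{K\times J}$, define
$$
P_s^z(dx,dy)=\mu_s(dx)\,k_s\big(x,z_{s,j_s(x)},dy\big).
$$
Then $P^z\in\mathcal P_0$, and the functional $\mathcal U(\cdot)$ is the same under $P^z$ as under $P$. The regression function of $P^z$ is $f^z(x,s)=g_s(x,z_{s,j_s(x)})$.

Let the coordinates of $z$ be independent and uniform. For each $y$, the quantity $\mu_s\{f^z(\cdot,s)\le y\}$ is a sum of $J$ independent terms in $[0,1/J]$. Its mean is $F_{\rho_s}(y)$ and its variance is at most $1/(4J)$. Integrating over $y$ and using (A.3), we get
$$
\mathbb E_z\big|\mathcal U(f^z)-\mathsf V(\rho)\big|\le J^{-1/2}.
$$

Now draw $z$, and then a sample from $P^z$. The features have the same law as under $P$. Except with probability at most $Kn^2/J$, no two features of the same group share a cell. Given such features, the labels use distinct coordinates of $z$, so they have the same conditional law as under $P$. The law of this sample is thus within $Kn^2/J$ of $\mathbf P_P$ in total variation.

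Validity at every $P^z$ and Markov's inequality give, for $\eta>0$,
$$
\mathbf P_P\big(\mathcal U(\hat f)\le\alpha(\mathsf V(\rho)+\eta)\big)\ge1-t-\frac1{\eta\sqrt J}-\frac{Kn^2}J .
$$
Let $J\to\infty$, and then let $\mathsf V(\rho)+\eta$ decrease to $\underline{\mathcal U}$.

**Part (ii).** Let $(A_j)_{j\ge1}$ enumerate the boxes of $\mathbb R^p$ with rational corners. Fix $\beta\in(0,1)$. For $\omega=(\omega_{s,j})$ with entries in $[0,1]$, set
$$
h_s^\omega=1+\sum_{j\ge1}2^{-j}\omega_{s,j}\big(\mathbb 1_{A_j}-\mu_s(A_j)\big),\qquad P_s^\omega=(1-\beta)P_s+\beta\,(h_s^\omega\mu_s)\otimes\delta_0 .
$$
Each $h_s^\omega$ is a probability density with respect to $\mu_s$, so $P^\omega\in\mathcal P_0$.

The refinement condition says that $\mathbb E[(Y-M)\varphi(X,M)]=0$ for all bounded measurable $\varphi$, and this is preserved under mixtures. Hence $\rho_s\in\mathcal M(P_s)$ implies $(1-\beta)\rho_s+\beta\delta_0\in\mathcal M(P_s^\omega)$. Coupling the added atoms together in (A.1) gives $\underline{\mathcal U}(P^\omega)\le\underline{\mathcal U}(P)$. Thus $\alpha\,\underline{\mathcal U}(P^\omega)=0$.

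By part (i), with $\mathbf P_{P^\omega}$-probability at least $1-t$ the prediction $\hat f$ is exactly fair under $P^\omega$. In that case its group means under $P^\omega$,
$$
e_s(\hat f,\omega)=\int\hat f(\cdot,s)\,d\mu_s+\beta\sum_{j\ge1}2^{-j}\omega_{s,j}\,\mathrm{Cov}_{\mu_s}\big(\hat f(\cdot,s),\mathbb 1_{A_j}\big),
$$
are all equal. The two sample laws differ by at most $Kn\beta$ in total variation, so for every $\omega$,
$$
\mathbf P_P\big(e_1(\hat f,\omega)=\dots=e_K(\hat f,\omega)\big)\ge1-t-Kn\beta .
$$

Let the entries of $\omega$ be independent and uniform, and fix a prediction $g$. Suppose that $g(\cdot,s)$ is not $\mu_s$-a.e. constant for some $s$. The boxes determine finite signed measures, so $\mathrm{Cov}_{\mu_s}(g(\cdot,s),\mathbb 1_{A_j})\ne0$ for some $j$. Then $e_s(g,\omega)$ is a non-constant affine function of $\omega_{s,j}$, on which the other means do not depend. Equality of the means has probability zero. If instead $g$ is constant in each group but the constants differ, equality is impossible.

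By Fubini's theorem, $\hat f$ is a common constant with probability at least $1-t-Kn\beta$. Let $\beta\to0$.

**Part (iii).** If $\alpha\,\underline{\mathcal U}>0$, combine (i) with (A.2). Otherwise use (ii) and the fact that $\bar m$ is the best constant. ∎

## Appendix C. Proof of Theorem 6.2

**Part (i).** By Lemma 6.1 the sets $\mathcal M(P_s)$ are compact for $\mathsf W_1$, so the infimum is attained. By (A.1), it equals $\mathcal B$ if and only if there is one centered law $\rho$ whose translate by $m_s$ belongs to $\mathcal M(P_s)$ for every $s$.

Such a law is supported in $[-\min_sm_s,\,1-\max_sm_s]$. So is every centered $\nu_s^*$, since $\rho$ dominates it in the convex order. Conversely, if all centered $\nu_s^*$ are supported in this interval, take for $\rho$ the centered law on its endpoints.

**Part (ii).** The level $\ell$ exists by continuity, since $\min\{Q_1,1-Q_2\}\ge Q_1-Q_2$. Put $d=\min\{Q_1,1-Q_2,\ell\}$.

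*Lower bound.* Let $q_1,q_2$ be the quantile functions of two refinements and let $e=q_1-q_2$. Then $\mathsf V=w_1w_2\int e^2$ and $\int e=\int d$.

Take $z\ge0$ such that $\{d>z\}$ is non-empty. By monotonicity this set is an interval, with endpoints $u_0\le u_1$. Moreover, $d=Q_1$ on $(0,u_0)$ and $d=1-Q_2$ on $(u_1,1)$. The convex order and $0\le q_s\le1$ give
$$
\int_0^{u_0}e\le\int_0^{u_0}q_1\le\int_0^{u_0}Q_1,\qquad\int_{u_1}^1e\le\int_{u_1}^1(1-q_2)\le\int_{u_1}^1(1-Q_2).
$$
Hence $\int_{\{d>z\}}(e-d)\ge0$. Integrating over $z$ yields $\int d\,(e-d)\ge0$, and so $\int e^2\ge\int d^2$.

*Attainment.* Let $a$ and $1-b$ be the lengths of the initial interval $\{Q_1<\ell\}$ and the final interval $\{1-Q_2<\ell\}$. By minimality of $\ell$, for each $z\in[0,\ell)$ there is a point where both $Q_1$ and $1-Q_2$ exceed $z$. The two intervals are therefore disjoint, so $a\le b$. The function $d$ equals $Q_1$, $\ell$ and $1-Q_2$ on $(0,a)$, $(a,b)$ and $(b,1)$ respectively.

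Move the mass of $\nu_1^*$ in $[\ell,1]$ to the endpoints of that interval, preserving its mean. Do the same for the mass of $\nu_2^*$ in $[0,1-\ell]$. By Lemma 6.1 we obtain laws of refinements. For some $c_1\in[a,1]$ and $c_2\in[0,b]$, their quantile functions satisfy
$$
q_1=Q_1,\ \ell,\ 1\quad\text{on }(0,a),\ (a,c_1),\ (c_1,1),
$$
$$
1-q_2=1,\ \ell,\ 1-Q_2\quad\text{on }(0,c_2),\ (c_2,b),\ (b,1).
$$
Adding the two integrals gives
$$
1+m_1-m_2=1+\int_0^1d+(1-\ell)(c_2-c_1).
$$
If $\ell<1$, this forces $c_1=c_2$. If $\ell=1$, we may choose $c_1=c_2=a$. In both cases $q_1-q_2=d$ almost everywhere. ∎

## Appendix D. Proofs for Section 7

### D.1. Auxiliary results

We write $\mathcal M(T,Y)$ for the set of laws of refinements of a pair $(T,Y)$.

**Lemma D.1.** *Let $T,T'$ be features and $Y,Y'$ be outcomes in $[0,1]$, all defined on one probability space.*

*(a) If $T'$ is a function of $T$, then $\mathcal M(T,Y)\subset\mathcal M(T',Y)$. Equality holds if in addition $Y$ and $T$ are independent given $T'$.*

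*(b) If $T$ and $T'$ take values in the same space, every element of $\mathcal M(T,Y)$ is within $\mathsf W_1$-distance $\mathbb E|Y-Y'|+2\,\mathbb P(T\ne T')$ of an element of $\mathcal M(T',Y')$.*

*Proof.* (a) The inclusion is the tower property. For the converse, realize a refinement $M$ of $(T',Y)$ independently of $T$ given $(T',Y)$. Then $T$ is independent of $(Y,M)$ given $T'$, so $\mathbb E[Y\mid T,M]=\mathbb E[Y\mid T',M]=M$.

(b) Realize a refinement $M$ of $(T,Y)$ on an extension of the space. Then $M'=\mathbb E[Y'\mid T',M]$ is a refinement of $(T',Y')$. Write $\mathrm{sign}(M'-M)=\varphi(T',M)$ with $|\varphi|\le1$. Since $\mathbb E[\varphi(T,M)(Y-M)]=0$,
$$
\begin{aligned}
\mathbb E|M'-M|&=\mathbb E\big[\varphi(T',M)(Y'-M)\big]\\
&=\mathbb E\big[\varphi(T',M)(Y'-Y)\big]+\mathbb E\big[(\varphi(T',M)-\varphi(T,M))(Y-M)\big].
\end{aligned}
$$
The bound follows. ∎

**Lemma D.2.** *In the setting of Theorem 7.1, with probability at least $1-3t/4$,*
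$$
\underline{\mathcal U}-\Gamma\le\hat L\le\underline{\mathcal U}\qquad\text{and}\qquad\max_s|\hat m_s-m_s|\le\varepsilon .
$$

*Proof.* Note that $e^{-2n\varepsilon^2}=t/(8K)$. The bound on the means fails with probability at most $t/4$.

**Case (G).** Let $P_s^\pi$ be the law of $(\pi(X,s),Y)$. Lemma D.1(a) gives $\underline{\mathcal U}(P^\pi)\le\underline{\mathcal U}(P)$.

Given $X$, couple $Y$ by quantiles with a variable $Y'$ of law $\mathrm{Law}(Y\mid\pi(X,s))$. The equality case of (a) gives $\mathcal M(X,Y')=\mathcal M(P_s^\pi)$. By (b) and (A.3),
$$
\underline{\mathcal U}(P)-2\,\mathrm{err}(\pi)\le\underline{\mathcal U}(P^\pi)\le\underline{\mathcal U}(P).
$$

Let $\Delta_s$ be the optimal transport cost between $P_s^\pi$ and $\hat P_s^\pi$ for the metric $|y-y'|+2\cdot\mathbb 1\{j\ne j'\}$. By (b) and (A.3),
$$
|\underline{\mathcal U}(\hat P^\pi)-\underline{\mathcal U}(P^\pi)|\le2\sum_sw_s\Delta_s .
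$$
Put $F_j(y)=P_s(\pi(X,s)=j,\,Y\le y)$, with empirical version $\hat F_j$. A function $\varphi$ that is 1-Lipschitz for this metric can be shifted so that $|\varphi(j,1)|\le1$ for all $j$. Kantorovich–Rubinstein duality and integration by parts then give
$$
\Delta_s\le\sum_{j=1}^J\Big(|\hat F_j(1)-F_j(1)|+\int_0^1|\hat F_j-F_j|\Big).
$$
Hence $\mathbb E\Delta_s\le2\sum_j\sqrt{F_j(1)/n}\le2\sqrt{J/n}$. Since $\Delta_s$ has bounded differences $3/n$, we have $\max_s\Delta_s\le2\sqrt{J/n}+3\varepsilon$ except with probability at most $t/8$. The claim follows.

**Case (B).** For $c\in[0,1]$,
$$
(Y-c)\mathbb 1\{f>c\}=(1-c)\mathbb 1\{Yf>c\}-c\,\mathbb 1\{(1-Y)f>c\}.
$$
Apply the DKW inequality to $Yf$ and $(1-Y)f$ in each group. Except with probability at most $t/2$, the empirical averages defining $\widehat{\mathcal M}_s$ are within $\varepsilon$ of $C_s(c):=\mathbb E_s[(Y-c)\mathbb 1\{f>c\}]$ for all $s$ and $c$. We work on this event and on the event for the means.

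Every refinement $M$ has mean $m_s$ and satisfies $\mathbb E(M-c)_+\ge\mathbb E[(M-c)\mathbb 1\{f>c\}]=C_s(c)$. Thus $\mathcal M(P_s)\subset\widehat{\mathcal M}_s$ and $\hat L\le\underline{\mathcal U}$.

Conversely, let $\rho\in\widehat{\mathcal M}_s$ and put $\eta_s=2\varepsilon+\mathbb E_s|f-f^*|$. Whenever exactly one of $f$ and $f^*$ exceeds $c$, we have $|f^*-c|\le|f-f^*|$. Hence $C_s(c)\ge\mathbb E_s(f^*-c)_+-\mathbb E_s|f-f^*|$. By (A.4), $H_\rho\ge H_{\nu_s^*}-\eta_s$. The constraint on the mean gives $H_\rho(1)\le m_s+\eta_s$. Define
$$
\tilde H(u)=\min\{u,\ H_\rho(u)+\eta_s,\ m_s\}.
$$
This function is concave, non-decreasing and 1-Lipschitz, and it vanishes at $0$. It is therefore $H_{\tilde\rho}$ for a law $\tilde\rho$ on $[0,1]$. Since $\tilde H\ge H_{\nu_s^*}$ and $\tilde H(1)=m_s$, Lemma 6.1 gives $\tilde\rho\in\mathcal M(P_s)$.

The distance $\mathsf W_1(\rho,\tilde\rho)$ is the total variation of
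$$
\tilde H-H_\rho=\min\{u-H_\rho,\ \eta_s,\ m_s-H_\rho\}.
$$
The first entry is non-decreasing and the last is non-increasing, so this function first rises and then falls. It starts at $0$, never exceeds $\eta_s$, and ends at a value of at least $-\eta_s$. Hence $\mathsf W_1(\rho,\tilde\rho)\le3\eta_s$. By (A.3), $\underline{\mathcal U}\le\hat L+6\sum_sw_s\eta_s=\hat L+\Gamma$. ∎

### D.2. Proof of Theorem 7.1

***Ranks.*** Let $R_s(x)$ be the $\mu_s$-mass of the points that precede or equal $x$ in the order of group $s$. Independent draws from $\mu_s$ are almost surely distinct. By symmetry, $\mathbb E_sR_s(X)^k=1/(k+1)$ for all $k$, so $R_s(X)$ is uniform.

Let $F_s^f$ and $Q_s^f$ be the distribution and quantile functions of $f(X,s)$. We have $F_s^f(f(x,s)-)\le R_s(x)\le F_s^f(f(x,s))$, and $Q_s^f$ has at most countably many jumps. Hence $f(X,s)=Q_s^f(R_s(X))$ almost surely. Extend $Q_s^f$ by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$, and put
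$$
\bar Q=\sum_sw_sQ_s^f,\qquad g(x,s)=\bar Q(R_s(x)),\qquad f_\theta=\theta f+(1-\theta)g .
$$
In group $s$, the quantile function of $f_\theta$ is $\theta Q_s^f+(1-\theta)\bar Q$. By (A.1),
$$
\mathcal U(f_\theta)=\theta^2\,\mathcal U(f),\qquad\|f_\theta-f\|_2=(1-\theta)\sqrt{\mathcal U(f)} .\tag{D.1}
$$

Let $\hat G_s$ be the empirical distribution function of the $R_s(X_i^s)$, and set $\hat G_s^{-1}(0)=0$. Almost surely, $\hat Q_s=Q_s^f\circ\hat G_s^{-1}$, and $\hat R_s=\hat G_s\circ R_s$ holds $\mu_s$-a.e. By the DKW inequality, except with probability at most $t/4$, all $\hat G_s$ are within $\varepsilon$ of the identity on $[0,1]$, and hence so are all $\hat G_s^{-1}$. We work on the intersection of this event with that of Lemma D.2.

Both $\hat g(x,s)$ and $g(x,s)$ lie between $\bar Q(R_s(x)-2\varepsilon)$ and $\bar Q(R_s(x)+2\varepsilon)$. Integrating gives $\|\hat g-g\|_1\le4\varepsilon$. The empirical distribution function of the $f(X_i^s,s)$ is $\hat G_s\circ F_s^f$, so (A.3) gives $|\hat{\mathsf V}-\mathcal U(f)|\le2\varepsilon$.

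***Proof of (i).*** A constant has zero unfairness. In the other branch of the algorithm, (A.3) and (D.1) give
$$
\mathcal U(\hat f)\le\hat\theta^2\,\mathcal U(f)+8\varepsilon\le\hat\theta^2\hat{\mathsf V}+10\varepsilon\le\alpha\hat L\le\alpha\,\underline{\mathcal U}.
$$

***Proof of (ii).*** Here $\alpha\hat L\ge\alpha\,\underline{\mathcal U}-\Gamma\ge12\varepsilon$, so the algorithm interpolates. If $\hat\theta<1$, the constraint defining it is tight, and
$$
\hat\theta^2\,\mathcal U(f)\ge\alpha\hat L-12\varepsilon\ge\alpha\,\underline{\mathcal U}-\Gamma-12\varepsilon .
$$
Now use (D.1), (A.2) and the inequality $\sqrt{x-y}\ge\sqrt x-y/\sqrt x$, valid for $x>0$ and $0\le y\le x$. We obtain
$$
\begin{aligned}
\|f_{\hat\theta}-f^*\|_2&\le\|f-f^*\|_2+\sqrt{\mathcal U(f)}-\hat\theta\sqrt{\mathcal U(f)}\\
&\le\sqrt{r_\alpha(P)}+2\|f-f^*\|_2+\frac{\Gamma+12\varepsilon}{\sqrt{\alpha\,\underline{\mathcal U}}}.
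\end{aligned}
$$
The final bound is trivial if $\hat\theta=1$. Since $a^2-b^2\le2(a-b)_+$ for $a,b\in[0,1]$,
$$
\mathcal R(f_{\hat\theta})\le r_\alpha(P)+4\|f-f^*\|_2+\frac{2\Gamma+24\varepsilon}{\sqrt{\alpha\,\underline{\mathcal U}}}.
$$
It remains to note that $\mathcal R(\hat f)\le\mathcal R(f_{\hat\theta})+2\|\hat g-g\|_1\le\mathcal R(f_{\hat\theta})+8\varepsilon$ and that $\alpha\,\underline{\mathcal U}\le1$.

***Proof of (iii).*** Here $\alpha\hat L\le0$, so the output is the constant $\sum_sw_s\hat m_s$. Its risk is
$$
\|f^*-\bar m\|_2^2+\Big(\sum_sw_s\hat m_s-\bar m\Big)^2\le r_\alpha(P)+\varepsilon^2 .\qquad∎
$$
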